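# Sub-sampling for Two-armed Bandits: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BESA algorithm of Baransi, Maillard and Mannor compares two arms on sub-samples of equal size. Their regret theorem makes two assertions, the first without and the second with an initial exploration phase. We show that the first is false as stated: an instance satisfying its hypothesis has regret at least $\sqrt T/84$. We prove the second in a stronger form by one union bound. We prove the conclusion of the first, with leading constant 2 in place of 11, under a corrected hypothesis that covers all Bernoulli arms. The proof uses a symmetry of the sampler and needs no estimate of how sub-samples overlap. We also determine the worst-case regret exponent under the original hypotheses.

**Keywords:** Multi-armed Bandits, Sub-sampling, Regret Analysis.

## 1 Introduction

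In a stochastic bandit problem, a good arm can make a bad first impression, and a learner needs some way of returning to it. **BESA** [3] does this without confidence intervals or a prior. It cuts the longer of two reward histories down to the length of the shorter one, at random, and plays the arm whose sample looks better. The difficulty in the analysis is that successive comparisons reuse the same rewards.

**Previous Work.** The analysis in [3] adapts an argument for Thompson sampling [9]. It locates a long run of consecutive mistakes, and then looks for many disjoint sub-samples inside that run. The second step is Lemma 1 of [3], which is supported there by simulation. The lack of a formal proof was noted in [1], where forced exploration is added to avoid the lemma.

The closest later work is that of Baudry, Kaufmann and Maillard [4]. They carry out this plan for random *block* sub-sampling, and leave the required diversity property as a conjecture for the sampler of **BESA**. Deterministic sub-sampling rules with forced exploration are analysed in [5, 6]. We know of no earlier complete proof of logarithmic regret for **BESA** without forced exploration.

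Two of our ingredients are borrowed. Charging mistakes to the inverse probability of playing the best arm is the method of Agrawal and Goyal [2], put in general form in [10]. Cutting a permuted sample into independent blocks is Hoeffding's device for U-statistics [8].

**Contribution.** Theorem 1 of [3] cannot be proved in full, because its first assertion is false (Proposition 1). Section 4 proves its second assertion and a corrected first assertion. The proof consists of two short lemmas, and its only outside ingredient is Hoeffding's inequality for independent variables. It needs no decomposition into runs of mistakes, no diversity property, and no concentration inequality for sampling without replacement. Section 5, which that proof does not use, gives sufficient conditions for the corrected hypothesis and determines what the original one implies.

**Setup and Notations.** There are two arms, $\star$ and $a$, with distributions $\nu_\star,\nu_a$ on $[0,1]$ and gap $\Delta=\mu_\star-\mu_a>0$. Their successive rewards form independent i.i.d. sequences $X=(X_i)$ and $Y=(Y_i)$, respectively. If $N_a$ is the number of pulls of $a$ in the first $T\geqslant2$ rounds, the regret is $\mathfrak R_T=\Delta\,\mathbb E[N_a]$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$.

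## 2 The BESA Algorithm

The algorithm first pulls each arm $n_0$ times, where $n_0=1$ unless stated otherwise. It is in *state* $(j,n)$ when it has pulled $\star$ exactly $j$ times and $a$ exactly $n$ times. After the initialization, it pulls the winner of the following duel.

**Algorithm 1.** The duel at state $(j,n)$

1. Permute $X_1,\dots,X_j$ and $Y_1,\dots,Y_n$, independently and uniformly at random.
2. Add up the first $j\wedge n$ entries of each list.
3. The arm with the larger sum wins. A fair coin settles a tie.

Random tie-breaking is the version analysed in [3, Section 5].

As in [4], we draw the randomness in advance: each state has its own permutations and its own sequence of coins, independent of everything else. No state is visited twice, so the law of the algorithm is unchanged. The duel at $(j,n)$ is now defined even if that state is never visited. Moreover, whether a state is visited is determined by the rewards and the randomness of the *other* states.

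## 3 Intuition and Properties

Let $p_j$ be the probability that the first $j$ rewards of $\star$ beat $j$ fresh rewards of $a$:

$$p_j=\mathbb P\Big[\sum_{i=1}^jY_i<\sum_{i=1}^jX_i\,\Big|\,X\Big]+\frac12\,\mathbb P\Big[\sum_{i=1}^jY_i=\sum_{i=1}^jX_i\,\Big|\,X\Big].$$

Put $r_j=(1-p_j)/p_j\in[0,\infty]$. If every duel used fresh rewards of $a$, then $\star$ would lose $r_j$ duels on average before its $(j+1)$-th pull.

**Why Does It Work?** A permuted history of length $n$ contains $\lfloor n/j\rfloor$ disjoint blocks of length $j$. The algorithm looks at the first block, but any other would have served equally well. In expectation, we may therefore replace the actual duel by an average of independent duels. This is done one state at a time, so the joint law of different duels is never needed.

**Why Can It Fail?** An unlucky start of length $j$ can be exponentially rare and still take exponentially long to repair. If the second exponential is the stronger one, the regret is polynomial. Lower bounds for bootstrap exploration also use unlucky starts [10, 11].

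## 4 Regret Upper-Bound

**Definition 1 ([3]).** *The balance function is $\alpha_{1/2}(M,j)=\mathbb E[(1-p_j)^M]$, for integers $M,j\geqslant 1$.*

For $c>0$ and $\alpha,\beta\in(0,1)$, consider the conditions

$$\alpha_{1/2}(M,1)\leqslant c\,\alpha^M\quad\text{for all }M,\tag{A}$$

$$\alpha_{1/2}(1,j)\leqslant c\,\beta^j\quad\text{for all }j.\tag{B}$$

Theorem 1 of [3] asserts first that (A) implies $\mathfrak R_T\leqslant 11\log(T)/\Delta+O(1)$. It asserts second that (B) implies $\mathfrak R_T\leqslant 11\log(T)/\Delta+n_{0,T}+O(1)$ when, for a given $C>0$, each arm is initially pulled

$$n_{0,T}=\left\lceil\frac{\log T-\log((1-\beta)C)}{\log(1/\beta)}\right\rceil$$

times. The $O(1)$ terms depend on $\Delta$ and the parameters above, but not on $T$.

**Proposition 1 (The first assertion is false).** *Let $\nu_\star=\frac12\delta_0+\frac12\delta_1$ and $\nu_a=\frac14\delta_0+\frac34\delta_{1/3}$. Then (A) holds, but $\mathfrak R_T\geqslant\sqrt T/84$ for all $T\geqslant4$.*

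*Proof.* Here $\Delta=1/4$, and $p_1$ equals $1/8$ or $1$ with equal probability. Thus $\alpha_{1/2}(M,1)=\frac12(7/8)^M$.

Let $j=\lceil\log_4(3T)\rceil\leqslant T/2$, and condition on $X_1=\dots=X_j=0$, an event of probability $2^{-j}$. Then $\star$ can win at $(j,n)$ only if the sub-sample of $a$ is all zeros, which has probability $4^{-(j\wedge n)}$. The probability that $\star$ wins at any of $(j,1),\dots,(j,T)$ is therefore at most

$$\sum_{n\geqslant1}4^{-n}+T4^{-j}\leqslant\frac23 .$$

If it wins at none of them, it is pulled at most $j$ times in the first $T$ rounds. Since $2^j\leqslant2\sqrt{3T}$,

$$\mathfrak R_T\geqslant\frac14\cdot\frac{2^{-j}}3\cdot\frac T2\geqslant\frac{\sqrt T}{48\sqrt3}\geqslant\frac{\sqrt T}{84}.\qquad\square$$

This lower bound holds for every tie-breaking rule. It shows that the hypothesis must control samples of all sizes. We use

$$\Gamma=\sum_{j\geqslant1}\sum_{M\geqslant1}j\,\alpha_{1/2}(M,j)=\sum_{j\geqslant1}j\,\mathbb E[r_j].$$

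Finiteness of $\Gamma$ is similar in spirit to the summed balance condition of [4] and to condition (C3) of [6].

**Theorem 1.** *Consider a two-armed bandit with rewards in $[0,1]$ and gap $\Delta>0$.*

*(i) If $\Gamma<\infty$, then **BESA** satisfies*

$$\mathfrak R_T\leqslant\frac{2\log T}{\Delta}+\frac5\Delta+14\Delta\Gamma .$$

*(ii) If (B) holds and $n_0=\max\{1,n_{0,T}\}$, then $\mathfrak R_T\leqslant\Delta\,(n_0+2cC)$.*

*Remark 1.* Part (ii) gives the second assertion of [3] without the term $11\log(T)/\Delta$. Indeed $\Delta\leqslant1$, and $n_0-n_{0,T}$ is bounded in terms of $\beta$ and $C$.

*Remark 2.* It is stated after Definition 1 of [3] that the balance function does not increase with the sample size. This is incorrect: in Proposition 1, $\alpha_{1/2}(M,2)\geqslant\frac14(31/32)^M$, which exceeds $\alpha_{1/2}(M,1)$ for large $M$. Whenever this monotonicity does hold, part (i) gives the first assertion exactly as stated, by Proposition 2(a) below.

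The first lemma handles the states where both samples are large. The second handles those where $\star$ is behind.

**Lemma 1 (Large samples).** *For every integer $u\geqslant1$, the expected number of states $(j,n)$ with $u\leqslant j,n\leqslant T$ whose duel is won by $a$ is at most $2T\sum_{k\geqslant u}\alpha_{1/2}(1,k)$.*

*Proof.* The permutations are independent of the rewards. So the duel at a fixed state with $j\wedge n=k$ compares two independent i.i.d. samples of size $k$, and $a$ wins it with probability $\alpha_{1/2}(1,k)$. For each $k$ there are at most $2T$ such states. $\square$

**Lemma 2 (Waiting time).** *Let $W_j$ be the total number of duels that are played at states $(j,n)$ with $n\geqslant j$ and won by $a$. Then $\mathbb E[W_j\mid X]\leqslant1+14\,j\,r_j$.*

*Proof.* Work conditionally on $X$, and write $p=p_j$. We may assume $p>0$.

For $n\geqslant j$, let $V_n$ indicate that the duel at $(j,n)$ is played. Cut the permuted list of $Y_1,\dots,Y_n$ at that state into $m=\lfloor n/j\rfloor$ consecutive blocks of length $j$, discarding the remainder. Let $B_{n,i}$ indicate that $X_1+\dots+X_j$ beats the sum of block $i$, with the $i$-th coin settling a tie. Then $B_{n,1},\dots,B_{n,m}$ are i.i.d. Bernoulli$(p)$, and $B_{n,1}$ is the outcome of the actual duel. Denote their average by $\bar B_n$.

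Given the rewards and the randomness of all other states, $V_n$ is determined, and each block is indexed by a uniform $j$-subset of $\{1,\dots,n\}$. Hence $\mathbb E[V_nB_{n,i}]$ does not depend on $i$. Also, $\star$ wins at most one of the duels played at these states, since a win increases $j$. Therefore

$$w:=\sum_{n\geqslant j}\mathbb E[V_n\bar B_n]=\sum_{n\geqslant j}\mathbb E[V_nB_{n,1}]\leqslant1,\qquad \sum_{n\geqslant j}\mathbb E[V_n]=\mathbb E[W_j]+w .$$

Summing the pointwise inequality $\frac p2V_n\leqslant V_n\bar B_n+(\frac p2-\bar B_n)_+$ gives

$$\frac p2\big(\mathbb E[W_j]+w\big)\leqslant w+\sum_{n\geqslant j}\mathbb E\big[(\tfrac p2-\bar B_n)_+\big].\tag{1}$$

The last sum involves only binomial variables. By symmetry, and then Markov's inequality for $2^{-(B_{n,2}+\dots+B_{n,m})}$,

$$\begin{aligned}
\mathbb E\big[(\tfrac p2-\bar B_n)_+\big]&=\mathbb E\big[(\tfrac p2-B_{n,1})\,\mathbb I\{\bar B_n<\tfrac p2\}\big]\\
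&\leqslant\tfrac p2(1-p)\,\mathbb P\big[B_{n,2}+\dots+B_{n,m}<\tfrac{mp}2\big]\\
&\leqslant\tfrac p2(1-p)\,2^{mp/2}(1-\tfrac p2)^{m-1}\\
&\leqslant\tfrac p{\sqrt2}(1-p)\,e^{-(m-1)p/7}.
\end{aligned}$$

The last step uses $2^{p/2}\leqslant\sqrt2$ and $(1-\log2)/2>1/7$. Each $m\geqslant1$ occurs for exactly $j$ values of $n$, and $\sum_{m\geqslant1}e^{-(m-1)p/7}\leqslant1+7/p\leqslant8/p$. So the sum in (1) is at most $6j(1-p)$, and

$$\mathbb E[W_j]\leqslant\Big(\frac2p-1\Big)w+12jr_j\leqslant1+2r_j+12jr_j\leqslant 1+14jr_j.\qquad\square$$

*Proof of Theorem 1.* (ii) Apply Lemma 1 with $u=n_0$. Since $T\beta^{n_0}\leqslant(1-\beta)C$,

$$\mathbb E[N_a]\leqslant n_0+\frac{2Tc\beta^{n_0}}{1-\beta}\leqslant n_0+2cC .$$

(i) Hoeffding's inequality [8] says that a sum of $\ell$ independent variables, each in an interval of length one, exceeds its mean by $t>0$ or more with probability at most $e^{-2t^2/\ell}$. Applied to $Y_1,\dots,Y_k,-X_1,\dots,-X_k$, it gives

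$$\alpha_{1/2}(1,k)\leqslant e^{-k\Delta^2}.\tag{2}$$

Let $u=\lceil\log(T)/\Delta^2\rceil$, and sort the pulls of $a$ by the state $(j,n)$ at which they occur.

- At most $u$ of them have $n<u$.
- Those with $j<u\leqslant n$ are counted by $W_1,\dots,W_{u-1}$.
- By Lemma 1 and (2), the expected number with $j,n\geqslant u$ is at most $2/(1-e^{-\Delta^2})\leqslant2+2/\Delta^2$.

Thus

$$\mathbb E[N_a]\leqslant u+\sum_{j=1}^{u-1}\mathbb E[W_j\wedge T]+2+\frac2{\Delta^2}.\tag{3}$$

By Lemma 2 the sum is at most $u-1+14\Gamma$. Multiply by $\Delta$, and use $u\leqslant1+\log(T)/\Delta^2$ and $\Delta\leqslant1$. $\square$

## 5 Scope of the Assumptions

By (2), every instance satisfies (B) with $c=1$ and $\beta=e^{-\Delta^2}$. Taking $M$-th roots and letting $M\to\infty$ shows that

$$\alpha_{1/2}(M,j)\leqslant c\,\alpha^M\text{ for all }M\quad\Longrightarrow\quad p_j\geqslant1-\alpha\ \text{ a.s.}\tag{4}$$

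In particular, (A) gives $\mathbb P[Y_i\leqslant X_i\mid X]\geqslant1-\alpha$ for every $i$. By independence, (A) therefore implies

$$p_j\geqslant\tfrac12(1-\alpha)^j\quad\text{a.s., for all }j.\tag{5}$$

### 5.1 When Is the Regret Logarithmic?

**Proposition 2.** *We have $\Gamma<\infty$ in each of the following cases.*

*(a) $\alpha_{1/2}(M,j)\leqslant c\,\alpha^M$ for all $M$ and $j$.*

*(b) Conditions (A) and (B) hold with $\alpha+\beta<1$.*

*(c) Both arms are Bernoulli.*

*In each case $\Gamma$ is bounded in terms of $\Delta$ and the parameters named.*

*Proof.* (a) By (2) and (4), $\mathbb E[r_j]\leqslant e^{-j\Delta^2}/(1-\alpha)$.

(b) By (B) and (5), $\mathbb E[r_j]\leqslant2c\,(\beta/(1-\alpha))^j$.

(c) Let $f$ and $g$ be the mass functions of $\sum_{i\leqslant j}X_i$ and $\sum_{i\leqslant j}Y_i$. Split $\mathbb E[r_j]$ according to the value $s$ of the first sum.

For $s\leqslant j\mu_a$ we have $f(s)\leqslant e^{-j\Delta^2}g(s)$. This is immediate if $\mu_a=0$ or $\mu_\star=1$. Otherwise, the ratio

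$$\frac{f(s)}{g(s)}=\Big(\frac{\mu_\star}{\mu_a}\Big)^s\Big(\frac{1-\mu_\star}{1-\mu_a}\Big)^{j-s}$$

increases with $s$. At $s=j\mu_a$ this expression equals $e^{-j\,\mathrm{kl}(\mu_a,\mu_\star)}$, and the Bernoulli divergence satisfies $\mathrm{kl}(\mu_a,\mu_\star)\geqslant2\Delta^2$ by Pinsker's inequality. Since $p_j\geqslant g(s)/2$, these values of $s$ contribute at most $2(j+1)e^{-j\Delta^2}$.

For $s>j\mu_a$, Markov's inequality gives

$$p_j\geqslant\frac12\Big(1-\frac{j\mu_a}{s+1}\Big)\geqslant\frac1{2(j+1)}.$$

By (2), these values also contribute at most $2(j+1)e^{-j\Delta^2}$. Hence $\mathbb E[r_j]\leqslant4(j+1)e^{-j\Delta^2}$. $\square$

### 5.2 What Does the Original Assumption Give?

The threshold $\alpha+\beta=1$ in Proposition 2(b) cannot be raised.

**Proposition 3.** *Let $\alpha+\beta\geqslant1$ and $\rho=1-\frac{\log\beta}{\log(1-\alpha)}\in[0,1)$. Under (A) and (B), **BESA** has regret $O(T^\rho\log^2T)$. Conversely, for every $\rho'\in(0,\rho)$, some instance satisfies (A) and (B) with $c=1$ and has regret $\Omega(T^{\rho'})$.*

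*Proof.* Distinguishing $p_j\leqslant\frac12$ from $p_j>\frac12$, and then using (5) and $(1-\alpha)^{1-\rho}=\beta$, we get

$$T\wedge r_j\leqslant2(1-p_j)\,(T\wedge p_j^{-1})\leqslant2(1-p_j)\,T^\rho p_j^{\rho-1}\leqslant4(1-p_j)\,T^\rho\beta^{-j}.$$

By Lemma 2 and (B),

$$\mathbb E[W_j\wedge T]\leqslant1+14j\,\mathbb E[T\wedge r_j]\leqslant1+56\,c\,j\,T^\rho .$$

The upper bound follows from (3), which does not require $\Gamma<\infty$.

For the converse, choose $1-\alpha<\theta<b<\beta$ with $1-\log b/\log\theta\geqslant\rho'$. For a small $\eta\in(0,1-b)$, let

$$\nu_\star=b\,\delta_{\eta^2}+(1-b)\,\delta_1,\qquad\nu_a=(1-\alpha)\,\delta_0+\alpha\,\delta_\eta .$$

Then $\Delta>0$ and $\alpha_{1/2}(M,1)=b\,\alpha^M$, so (A) holds. Apply the exponential Markov inequality with parameters $\eta^{-1/2}$ and $\eta^{-3/2}$, respectively. If $\eta$ is small enough, then for all $k$,

$$\mathbb P\Big[\sum_{i\leqslant k}(Y_i-X_i)\geqslant0\Big]\leqslant\Big(e^{\sqrt\eta}\big(b+e^{-1/\sqrt\eta}\big)\Big)^k\leqslant\beta^k,$$

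$$\mathbb P\Big[\sum_{i\leqslant k}Y_i\leqslant k\eta^2\Big]\leqslant\Big(e^{\sqrt\eta}\big(1-\alpha+e^{-1/\sqrt\eta}\big)\Big)^k\leqslant\theta^k.$$

The first line gives (B).

Let $j=\lceil\log(2T)/\log(1/\theta)\rceil$ and condition on $X_1=\dots=X_j=\eta^2$, an event of probability $b^j$. Given $Y$, the duels at $(j,1),\dots,(j,T)$ are independent, and the probability that $a$ wins any given one is nondecreasing in every $Y_i$.

Harris's inequality [7] states that $\mathbb E[\prod_nh_n]\geqslant\prod_n\mathbb E[h_n]$ for bounded, nonnegative, coordinatewise nondecreasing functions $h_n$ of independent real variables. So $a$ wins all these duels with probability at least

$$\prod_{n=1}^T(1-\theta^{j\wedge n})\geqslant(1-\theta^j)^T\prod_{k\geqslant1}(1-\theta^k)\geqslant\frac12\prod_{k\geqslant1}(1-\theta^k)=:\kappa>0 .$$

Hence $\mathfrak R_T\geqslant\Delta\kappa\,b^j(T-j)=\Omega(T^{1-\log b/\log\theta})$. $\square$

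## 6 Discussion and Conclusion

The regret analysis of **BESA** reduces to a union bound and a symmetry between the blocks of a permuted sample. Together they give the second assertion of Theorem 1 of [3] in a stronger form, and the conclusion of the first whenever $\Gamma<\infty$. This includes all pairs of Bernoulli arms.

Condition (A) alone guarantees sublinear regret, but not logarithmic regret. In terms of the two parameters of [3], the regret is logarithmic when $\alpha+\beta<1$ and can be polynomial when $\alpha+\beta>1$. On the boundary we have only the bound $O(\log^2T)$. We do not claim that $\Gamma<\infty$ is necessary for an individual instance, and we have not considered more than two arms.
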